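\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\dx{\mathrm{d}}

\title{Pointwise Robustness of Conditional Generative Models:\\ A Short and Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditional generative models are trained on average over the observations of a Bayesian inverse problem, but they are used at one observation. Altekr\"uger, Hagemann and Steidl showed that an average Wasserstein error $\varepsilon$ forces a pointwise error of order $\varepsilon^{1/(n+1)}$, where $n$ is the dimension of the data. Their proof relies on a separate stability theory for posterior measures. In this paper, we derive their theorem, with the same constants and including the stability of the posterior, from one symmetrization identity and one integration over a ball. The only fact we need about the Wasserstein distance is its dual formula.
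\end{abstract}

\section{Introduction}

A popular way to quantify uncertainty in inverse problems is to train one network $G$ that turns a latent variable $Z$ into samples of the posterior $P_{X|Y=y}$ for all observations $y\in\R^n$ at once, see, e.g., \citet{AO2018}. Training can only be expected to give an averaged guarantee such as
\begin{align}\label{eq:loss}
\E_{y\sim P_Y}\big[W_1(P_{X|Y=y},G(y,\cdot)_\#P_Z)\big]\le\varepsilon ,
\end{align}
which by itself says nothing about the measurement $\tilde y$ at hand. This gap was closed by \citet[Theorem~5]{AHS2023}. Under regularity assumptions on the likelihood, the evidence and the generator, they deduced from \eqref{eq:loss} that
\[
W_1(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z)\le C\varepsilon^{\frac1{n+1}} .
\]

Their argument, the only proof of this theorem that we know, has five steps:
(i)~the generated measure is locally Lipschitz in $y$;
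(ii)~so is the posterior;
(iii)~by contradiction, a small ball around $\tilde y$ contains a point with small error;
(iv)~by repeated use of the triangle inequality for $W_1$, the error is Lipschitz, so that the bound carries over to $\tilde y$;
(v)~the radius of the ball is chosen.
Step (ii) is quoted from \citet[Corollary~19]{Sprungk2020}, where it follows from a perturbation theorem for likelihoods. The proof of that theorem, like that of its extension in \citet[Section~3.2]{GHHH2023}, splits the difference of two posteriors into a likelihood term and a normalization term. It bounds both, and needs a third estimate for the difference of the evidences. Further stability results are due to \citet{DM2023}, who use Poincar\'e inequalities, and to \citet{CL2025}. For kernels that are assumed to be Lipschitz, a related passage from integrated to worst-case errors appears in \citet[Proposition~13]{BCJ2024}.

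We work with a single $1$-Lipschitz test function instead of distances between measures. The error tested against this function is real-valued and can be integrated over the ball, so that one chain of inequalities takes the place of steps (i), (iii) and (iv). Neither an intermediate observation nor the triangle inequality for $W_1$ is needed. Step (ii) becomes one identity for two independent copies of the prior, in which no normalization term arises. We keep the ball and the two radii of \citet{AHS2023}.

Both devices have precedents. Writing a covariance with two independent copies is the classical identity of Korkine, see \citet{MPF1993}. Covariances are a standard measure of posterior sensitivity \citep{GBJ2018}, and \citet[Proposition~6.6]{BHH2026} use them to bound the $W_1$-distance between a measure and a reweighting of it. Averaging over a ball of observations is the principle of approximate Bayesian computation \citep{BVW2015}. Test functions localized around an observation were used by \citet{RMDO2023} in a qualitative convergence analysis of conditional generative adversarial networks (GANs). Our contribution is to show that these two devices suffice for the whole theorem.

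\paragraph{Outline of the paper.}
Section~\ref{sec:main} contains the complete proof and depends on nothing after it. Section~\ref{sec:gan} applies the same integration to a weaker training loss. Appendix~\ref{app:tight} shows that the bound is tight up to a factor of two, and Appendix~\ref{app:bounded} explains how the boundedness assumption on the likelihood has to be read.

\section{Pointwise Robustness via Test Functions}\label{sec:main}

Let $X\in\R^m$ be a random variable with law $P_X$ and $\E\|X\|^2<\infty$, and let $Y=\mathrm{noisy}(f(X))\in\R^n$ be its observation. The forward operator and the noise enter only through the likelihood $\ell_y(x)\coloneqq p_{Y|X=x}(y)$, a positive measurable function. We assume that for every $k>0$ there are $b_k<\infty$ and $M_k\in L^2(P_X)$ with
\begin{align}\label{eq:likelihood}
\ell_y(x)\le b_k,\qquad |\log\ell_y(x)-\log\ell_{y'}(x)|\le M_k(x)\|y-y'\|
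\end{align}
for all $x\in\R^m$ and $\|y\|,\|y'\|\le k$. These are the lower bound on the negative log-likelihood and the Lipschitz condition of \citet{AHS2023}, where $M_k(x)=M(k,\|x\|)$; see also Remark~\ref{rem:assumptions}. The continuous versions of the evidence and the posterior are given by Bayes' formula,
\begin{align}\label{eq:bayes}
p_Y(y)=\E[\ell_y(X)]>0,\qquad \int\varphi\,\dx P_{X|Y=y}=\frac{\E[\varphi(X)\ell_y(X)]}{p_Y(y)} .
\end{align}
A generator is a measurable map $G\colon\R^n\times\R^d\to\R^m$ with $\E\|G(y,Z)\|<\infty$ for all $y$, where the latent variable $Z\sim P_Z$ is independent of $(X,Y)$. We write $B_r(y)$ for the closed ball of radius $r$ around $y$. In $\R^n$ its volume is $S_nr^n$ with $S_n\coloneqq\pi^{n/2}/\Gamma(\frac n2+1)$.

The distance $W_1(\mu,\nu)$ is the infimum of $\E\|U-V\|$ over all couplings of $U\sim\mu$ and $V\sim\nu$. For probability measures with finite first moments, the Kantorovich--Rubinstein formula \citep[Remark~6.5]{Villani2009} states that
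\begin{align}\label{eq:dual}
W_1(\mu,\nu)=\sup_{\mathrm{Lip}(\varphi)\le1}\int\varphi\,\dx(\mu-\nu).
\end{align}

The theorem is phrased in terms of a Lipschitz constant of the posterior, so we first show that there is one.

\begin{lemma}[Stability of the posterior]\label{lem:posterior}
Assume \eqref{eq:likelihood}. Then for every $k>0$ there is a constant $0\le C_k<\infty$ with
\begin{align}\label{eq:Ck}
W_1(P_{X|Y=y},P_{X|Y=y'})\le C_k\|y-y'\|\qquad\text{for all } y,y'\in B_k(0).
\end{align}
\end{lemma}

\begin{proof}
Since $\exp$ is $b_k$-Lipschitz on $(-\infty,\log b_k]$, we have $|\ell_y-\ell_{y'}|\le b_kM_k\|y-y'\|$. In particular, $p_Y$ is continuous on $B_k(0)$ and has a minimum $q_k>0$ there. Let $X'$ be an independent copy of $X$ and let $\varphi$ be $1$-Lipschitz. By \eqref{eq:bayes},
\begin{equation}\label{eq:identity}
\begin{aligned}
p_Y(y)\,p_Y(y')\int\varphi\,\dx(P_{X|Y=y}-P_{X|Y=y'})
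&=\E\big[(\varphi(X)-\varphi(X'))\,\ell_y(X)\,\ell_{y'}(X')\big]\\
&=\E\big[(\varphi(X)-\varphi(X'))\,(\ell_y(X)-\ell_{y'}(X))\,\ell_{y'}(X')\big]\\
&\le b_k^2\,\E\big[\|X-X'\|M_k(X)\big]\,\|y-y'\| .
\end{aligned}
\end{equation}
The term subtracted in the second line has mean zero, because it changes sign when $X$ and $X'$ are swapped. By \eqref{eq:dual} we can take $C_k=(b_k/q_k)^2\,\E[\|X-X'\|M_k(X)]$, which is finite by the Cauchy--Schwarz inequality.
\end{proof}

We come to the main theorem. In it, $C_k$ is any constant satisfying \eqref{eq:Ck}, for instance the smallest one.

\begin{theorem}[{\citealp[Theorem~5]{AHS2023}}]\label{thm:main}
Assume \eqref{eq:likelihood}, and let $p_Y$ be differentiable with $\|\nabla p_Y\|\le K$ on $\R^n$ for some $K>0$. Fix $\tilde y\in\R^n$ and set $a\coloneqq p_Y(\tilde y)>0$ and $k\coloneqq\frac a{2K}+\|\tilde y\|$. Let $G$ be a generator that satisfies \eqref{eq:loss} for some $\varepsilon>0$, and let $L_k>0$ be such that $\|\nabla_yG(y,z)\|\le L_k$ whenever $\|y\|\le k$ and $z\in\mathrm{supp}(P_Z)$. If $\varepsilon\le1$, then
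\begin{align}\label{eq:first}
W_1(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z)\le(L_k+C_k)\frac{\varepsilon^{\frac1{n+1}}a}{2K}+\frac{2\varepsilon^{\frac1{n+1}}}{S_n(\frac a{2K})^na}.
\end{align}
If $\varepsilon\le(\frac a{2K})^{n+1}\frac{(L_k+C_k)S_na}{2n}$, then
\begin{align}\label{eq:second}
W_1(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z)\le(L_k+C_k)^{1-\frac1{n+1}}\Big(1+\frac1n\Big)\Big(\frac{2n}{S_na}\Big)^{\frac1{n+1}}\varepsilon^{\frac1{n+1}}.
\end{align}
\end{theorem}

\begin{proof}
Let $\Lambda\coloneqq L_k+C_k$, $0<r\le\frac a{2K}$ and $B\coloneqq B_r(\tilde y)\subseteq B_k(0)$. Fix a $1$-Lipschitz function $\varphi$ and put
\[
h(y)\coloneqq\int\varphi\,\dx P_{X|Y=y}-\E[\varphi(G(y,Z))] .
\]
On $B$, the first term is $C_k$-Lipschitz by \eqref{eq:dual} and \eqref{eq:Ck}, and the second is $L_k$-Lipschitz by the mean value inequality. By \eqref{eq:dual}, $h$ lies below the nonnegative integrand in \eqref{eq:loss}. Hence
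\begin{align}\label{eq:average}
\big(h(\tilde y)-\Lambda r\big)\,P_Y(B)\le\int_Bh\,\dx P_Y\le\varepsilon .
\end{align}
Since $p_Y\ge a-Kr\ge\frac a2$ on $B$, we have $P_Y(B)\ge\frac a2S_nr^n$. Solving \eqref{eq:average} for $h(\tilde y)$ and taking the supremum over $\varphi$ gives
\[
W_1(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z)\le\Lambda r+\frac{2\varepsilon}{S_nr^na}.
\]
For $r=\varepsilon^{\frac1{n+1}}\frac a{2K}$ this is \eqref{eq:first}. For $r=\big(\frac{2n\varepsilon}{\Lambda S_na}\big)^{\frac1{n+1}}$ the right-hand side equals $(1+\frac1n)\Lambda r$, which is \eqref{eq:second}. In both cases the condition on $\varepsilon$ says exactly that $r\le\frac a{2K}$.
\end{proof}

\begin{remark}\label{rem:assumptions}
\citet{AHS2023} write their boundedness assumption as $\inf_x-\log p_{Y|X=x}>-\infty$, without the argument $y$. The setting of \citet[Section~2]{Sprungk2020}, on which they build, has a bounded noise density and thus a bound uniform in $y$. In \eqref{eq:likelihood} we only ask for local uniformity. If the bound may depend arbitrarily on $y$, then a constant $C_k$ need not exist, see Appendix~\ref{app:bounded}. Whenever it does exist, the proof of Theorem~\ref{thm:main} applies unchanged, since it does not involve $b_k$.
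\end{remark}

\begin{remark}
The proof compares $\tilde y$ only with points $y\in B_{a/(2K)}(\tilde y)$, for which $p_Y(y)p_Y(\tilde y)\ge a^2/2$. By \eqref{eq:identity}, the theorem therefore also holds with the explicit number $2(b_k/a)^2\,\E[\|X-X'\|M_k(X)]$ in place of $C_k$. The monotonicity of $M$ and the absolute continuity of the prior and of the generated measures, which are part of the original setting, are not used.
\end{remark}

\section{Conditional Wasserstein GANs with a Joint Critic}\label{sec:gan}

The integral in \eqref{eq:average} equals $\E[\psi(Y,X)-\psi(Y,G(Y,Z))]$ for $\psi(y,x)=1_B(y)\varphi(x)$. So the proof evaluates the GAN objective only at critics of product form, and it never needs the error to be small at a particular observation. This matters if the critic is constrained to be $1$-Lipschitz in both variables, as in \citet{RMDO2023}. Then training controls the distance of the joint laws instead of \eqref{eq:loss}, and step (iii) of the original proof does not apply as it stands. In our proof it suffices to replace $1_B$ by a Lipschitz weight.

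\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $X$ and $G$ take values in $B_R(0)\subset\R^m$, and replace \eqref{eq:loss} by $W_1(P_{(Y,X)},P_{(Y,G(Y,Z))})\le\delta$ with $0<\delta\le1$. Then, for $0<r\le\frac a{2K}$,
\[
W_1(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z)\le(L_k+C_k)r+\frac{2(n+1)(R+r)\delta}{S_nr^{n+1}a}.
\]
For $r=\delta^{\frac1{n+2}}\frac a{2K}$ the right-hand side is of order $\delta^{\frac1{n+2}}$.
\end{corollary}

\begin{proof}
Take $\Lambda$, $\varphi$ and $h$ as before, where we may assume $\varphi(0)=0$. Let $w(y)\coloneqq\max(r-\|y-\tilde y\|,0)$. The function $w(y)\varphi(x)$ is $(R+r)$-Lipschitz on $\R^n\times B_R(0)$, so
\[
\big(h(\tilde y)-\Lambda r\big)\int w\,\dx P_Y\le\int wh\,\dx P_Y=\E\big[w(Y)\varphi(X)-w(Y)\varphi(G(Y,Z))\big]\le(R+r)\delta .
\]
Now use $\int w\,\dx P_Y\ge\frac a2\cdot\frac{S_nr^{n+1}}{n+1}$ and take the supremum over $\varphi$.
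\end{proof}

\section{Conclusion}

We obtained the pointwise guarantee of \citet{AHS2023}, with its original constants, from the identity \eqref{eq:identity} and the integration \eqref{eq:average}. No perturbation theorem for posteriors has to be imported, and the same integration covers training with the joint Wasserstein distance. By the example in Appendix~\ref{app:tight}, a rate better than $\varepsilon^{1/(n+1)}$ would require additional assumptions, such as higher smoothness in the observation.

\appendix

\section{Example on the Tightness of the Bound}\label{app:tight}

In their conclusion, \citet{AHS2023} ask whether their bound is tight in some example. Let $X,Z\sim\mathcal N(0,1)$, and take $f=0$ with additive standard Gaussian noise. Then $Y\sim\mathcal N(0,I_n)$ is independent of $X$, and $C_k=0$ satisfies \eqref{eq:Ck}. Let $\tilde y=0$, so that $a=\max p_Y$. For $L,\rho>0$ consider
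\[
G(y,z)=z+g(y),\qquad g(y)=L\max(\rho-\|y\|,0).
\]
The generated measure is the posterior shifted by $g(y)$, so the error at $y$ equals $g(y)$. Thus the error at $\tilde y$ is $L\rho$, and \eqref{eq:loss} holds with
\[
\varepsilon=a\int g\,\dx y=\frac{aLS_n\rho^{n+1}}{n+1}.
\]
Mollifying $g$ makes $G$ smooth with $L_k=L$. It preserves the nonnegativity and the integral of $g$ and changes $g(0)$ arbitrarily little. For small $\rho$ the bound \eqref{eq:second} applies, and its right-hand side equals $\kappa_nL\rho$ with
\[
\kappa_n=\big(2(1+\tfrac1n)^n\big)^{\frac1{n+1}}\le2 .
\]
Hence the exponent $\frac1{n+1}$ is optimal, and \eqref{eq:second} cannot be improved by more than the factor $\kappa_n$, which tends to $1$ as $n\to\infty$.

\section{Example on the Boundedness of the Likelihood}\label{app:bounded}

We show that \eqref{eq:Ck} can fail if $\sup_x\ell_y(x)$ is only assumed to be finite for each $y$, even when $\nabla p_Y$ is bounded. Let $m=n=1$. For $j\ge1$, let $X$ be uniform on $I_j=[4^j,4^j+1]$ with probability $19\cdot20^{-j}$, so that $\E X^2<\infty$. Take the Cauchy likelihood
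\[
\ell_y(x)=\frac1\pi\,\frac{x}{1+x^2(y-x^{-1/2})^2}\quad\text{for }x\ge1,\qquad \ell_y(x)=\ell_y(1)\quad\text{for }x<1 .
\]
For $x\ge1$ we have $|\partial_y\log\ell_y(x)|\le x$ and $|\partial_y\ell_y(x)|\le x^2/\pi$. So the second condition in \eqref{eq:likelihood} holds with $M_k(x)=\max(1,|x|)$, and $p_Y$ is differentiable with $|p_Y'|\le\E X^2/\pi$. Every $\ell_y$ is bounded: we have $\ell_0\le1/\pi$, and for $y\ne0$ the function $\ell_y$ is continuous and tends to zero as $x\to\infty$.

If \eqref{eq:Ck} held for some $k>0$, the posterior mean would be Lipschitz near zero. So would its product with $p_Y$, which is $N(y)\coloneqq\E[X\ell_y(X)]$. Let $y_j=2^{-j}$. For $x\in I_j$ we have $x|y_j-x^{-1/2}|\le\frac12(4^j+1)8^{-j}\le1$, and hence
\[
\ell_{y_j}(x)-\ell_0(x)\ge\frac x{2\pi}-\frac1\pi\ge\frac x{4\pi}.
\]
For all other $x\ge1$ we use $\ell_{y_j}(x)-\ell_0(x)\ge\ell_0(x)(e^{-xy_j}-1)\ge-xy_j/\pi$. Together these give
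\[
\frac{N(y_j)-N(0)}{y_j}\ge\frac{19}{4\pi}\Big(\frac85\Big)^j-\frac{\E X^2}\pi\longrightarrow\infty ,
\]
so no finite $C_k$ exists.

\end{document}
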